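# The cost of Rayleigh–Ritz extraction in randomized range finders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oversampled range finder samples a subspace that is larger than needed and then extracts an embedding by the Rayleigh–Ritz procedure. Existing error bounds charge this step a factor that diverges as the spectral gap closes, and for an arbitrary subspace such a factor is unavoidable. We ask how often it can be incurred during one run of subspace iteration. For every positive semidefinite matrix and every test matrix, we prove that the relative excess in squared Frobenius error, summed over *all* iterations, is at most $r\rho/(1-\rho)$. Here $r$ is the oversampling and $\rho$ is the convergence ratio, and the constant is optimal. We also show that after $\rho/(1-\rho)$ multiplications, the Ritz vectors satisfy the a priori bound of the whole sampled range, with constant one and in every unitarily invariant norm. This removes the gap factor from the guarantees for degree-stratified randomized projection and for the left singular subspace of the truncated randomized SVD. Finally, we show that extraction from a Gaussian sketch is asymptotically lossless when the unwanted spectrum has large stable rank, whereas two strata can already cause a loss of worst-case order.

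## 1. Introduction

Randomized range finders approximate the leading eigenspace of a matrix $H$ in two stages [8]. The first computes the range of $H^p\Omega$ for a test matrix $\Omega$ with $\ell$ columns. The second keeps the $k\le\ell$ leading Ritz vectors. Most analyses concern the first stage, although applications such as spectral clustering use the output of the second.

Eom, Hwang, Kim, and Jang [6] analyze both stages for degree-stratified randomized projection (DS-RP), whose test matrix is block diagonal with respect to degree strata. Their bound for the Ritz vectors is their bound for the range multiplied by $(1+\|H\|_2^2/(4\gamma_\star^2))^{1/2}$, where $\gamma_\star$ is the spectral gap. Yet the two errors differ by less than one percent in their experiment [6, Section 4.4].

Factors of this kind have a long history. The bounds of Saad [17] and Knyazev [9] contain a residual divided by a gap, and Ovtchinnikov [16] and Nakatsukasa [14] refine the dependence on residuals and clusters. For one extreme eigenvector, Sleijpen, van den Eshof, and Smit [19] determine the worst case over all trial subspaces, a factor of order $\gamma_\star^{-1/2}$. Gap factors also appear in analyses of particular algorithms, including Saibaba's for the truncated randomized SVD [18] and that of Li and Zhang for block Lanczos [12]. Bounds without such prefactors are known for Ritz values and low-rank approximation errors [7, 10, 13] and for the angles of the untruncated range [5, 18]. Other extraction procedures are compared in [15].

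The subspaces visited by one run are not arbitrary, since each determines the next. This suggests two questions. Can they be unfavorable for extraction again and again? And does the structure of the test matrix matter? Our contributions are the following.

- We bound the total extraction loss of an infinite run, with an optimal constant and for every test matrix.
- We prove that the Ritz vectors inherit the a priori bound of the sampled range with constant one. This improves [6, Corollary 4.4] and the left-vector angle bounds of [18, Theorem 4], and it extends to block Krylov spaces.
- We bound the loss of a stratified Gaussian sketch at a fixed iteration. The bound contains a term that is absent without stratification, and we show that this term is necessary.

Section 2 fixes the notation. Section 3 treats arbitrary test matrices, Section 4 treats stratified ones, and Section 5 concludes.

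## 2. Preliminaries

### 2.1. Sampled range and Ritz vectors

Let $H\in\mathbb R^{n\times n}$ be positive semidefinite, with eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. In [6], $H$ is the shifted and deflated graph operator $T_\perp$, and our $\mu_i$ is called $\mu_{i+1}$. Fix $1\le k_\star\le k<n$, and set

$$
Z_\star=[u_1,\dots,u_{k_\star}],\qquad Z_k=[u_1,\dots,u_k],\qquad Z_c=[u_{k+1},\dots,u_n].
$$

The target is $\operatorname{range}(Z_\star)$. The diagonal matrices $\Sigma_\star$ and $\Sigma_c$ contain the eigenvalues belonging to $Z_\star$ and $Z_c$. We assume $\mu_{k_\star}>\mu_{k+1}$ and write

$$
a=\mu_{k_\star},\qquad b=\mu_{k+1},\qquad \rho=\frac ba,\qquad g=\frac{\rho}{1-\rho}.
$$

Let $\ell=k+r$, with $r\ge0$, be the rank of $H\Omega$. It is normally the number of columns of $\Omega$. For real $p>0$, let $Q$ be an orthonormal basis of $\mathcal Q_p=\operatorname{range}(H^p\Omega)$, and let $\Pi=QQ^\top$. DS-RP with $q$ iterations has $p=2q+1$.

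The Ritz pairs of $H$ on $\operatorname{range}(Q)$ are $(\theta_i,\hat u_i)$, where $\theta_1\ge\dots\ge\theta_\ell$. We write $\theta_i(p)$ when the power matters. The retained and discarded vectors form $U_k=[\hat u_1,\dots,\hat u_k]$ and $U_c=[\hat u_{k+1},\dots,\hat u_\ell]$, with Ritz values on the diagonals of $\Theta_k$ and $\Theta_c$. Cauchy interlacing gives $\theta_i\le\mu_i$. A norm without subscript is an arbitrary unitarily invariant norm.

### 2.2. Extraction loss

The best $k$-dimensional subspace of $\mathcal Q_p$ approximates the target with error $\|(I-\Pi)Z_\star\|$. We define the *extraction loss* by

$$
\|(I-U_kU_k^\top)Z_\star\|_F^2=(1+\Lambda_p)\,\|(I-\Pi)Z_\star\|_F^2 .
$$

Equivalently, $\Lambda_p=\|U_c^\top Z_\star\|_F^2/\|(I-\Pi)Z_\star\|_F^2$. If the target lies in $\mathcal Q_p$, both errors vanish and we set $\Lambda_p=0$. With $\operatorname{dist}(Z_\star,Q)=\|(I-\Pi)Z_\star\|_2$, it follows that

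$$
\|(I-U_kU_k^\top)Z_\star\|_2^2\le(1+k_\star\Lambda_p)\operatorname{dist}(Z_\star,Q)^2. \tag{2.1}
$$

### 2.3. Stratified sketches

Partition the coordinates into $s$ strata of sizes $n_j$, with column-selection matrices $P_j\in\mathbb R^{n\times n_j}$. A stratified Gaussian sketch is $\Omega=[P_1\Omega_1,\dots,P_s\Omega_s]$, where the matrices $\Omega_j\in\mathbb R^{n_j\times\ell_j}$ have independent $\mathcal N(0,1/\ell_j)$ entries. Its quality is measured in [6] by

$$
\Phi=\lambda_{\min}\Bigl(\sum_{j=1}^s\frac{\ell_j}{n_j}Z_\star^\top P_jP_j^\top Z_\star\Bigr).
$$

The following fact is established in the proofs of Theorems B.3 and 4.1 of that paper.

**Lemma 2.1** ([6]). *Let $t>0$, and let $\ell_j\le n_j$ and $\sqrt{\ell_j}\ge2(\sqrt{k_\star}+t)$ for all $j$. With probability at least $1-2se^{-t^2/2}$, there is a nonsingular diagonal matrix $\Delta$ such that $\|\Omega\Delta\|_2\le1$ and $\sigma_{\min}(Z_\star^\top\Omega\Delta)\ge\sqrt\Phi/5$.*

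## 3. Analysis of extraction along subspace iteration

The theorems of this section are deterministic, so they cover Gaussian, CountSketch, and stratified test matrices alike. Their proofs are in Appendix A.

### 3.1. The total loss of a run

Extraction can be lossy only when the discarded Ritz values have just increased. We measure their progress by the potential

$$
\Psi_p=\sum_{i=k+1}^{\ell}\frac{\theta_i(p)}{a-\theta_i(p)} .
$$

**Theorem 3.1.** *For every test matrix and every real $p\ge1$,*

$$
\Lambda_p\le\Psi_p-\Psi_{p-1/2}. \tag{3.1}
$$

*Consequently,*

$$
\sum_{p=1}^\infty\Lambda_p\le\sum_{i=k+1}^{\ell}\frac{\mu_i}{\mu_{k_\star}-\mu_i}\le\frac{r\rho}{1-\rho}. \tag{3.2}
$$

For $k=1$, the classical Rayleigh quotient estimate bounds the loss on a single subspace by $g$; see [19]. With one oversampling column, (3.2) says that the same number bounds the sum over the entire run.

In general, at most $rg/\eta$ powers have a loss above $\eta$. Moreover, the average loss over any $\lceil g\rceil$ distinct powers is at most $r$, however small the gap. For $\rho$ near one, this is about the number of multiplications that reduces $\rho^p$ by a factor $e$. By (2.1), these statements hold in the spectral norm with an additional factor $k_\star$.

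For comparison, the residual bounds of [9, 17] and the monotonicity of $\operatorname{trace}(Q^\top HQ)$ give a total of order $\ell\mu_1^2/(a-b)^2$. The bound (3.2) is linear in the inverse gap and does not involve $\mu_1$. Neither its constant nor its growth in $r$ can be improved.

**Proposition 3.2.** *Fix $k_\star,r\ge1$ and $0<b<a$. Consider the supremum of $\sum_{p\ge1}\Lambda_p$ over all test matrices and all $H$ with $\mu_{k_\star}=a$ and $\mu_{k+1}=\dots=\mu_{k+r}=b$. It equals $rg$ if $k=k_\star+r$, and it is at least $\rho rg/4$ if $k=k_\star$.*

### 3.2. An a priori bound without a gap factor

Theorem 3.1 does not locate the unfavorable iterations. We next show that, once convergence sets in, they cannot lift the error above the usual a priori bound.

Suppose that

$$
\operatorname{range}(Z_\star+Z_cF_0)\subseteq\operatorname{range}(\Omega). \tag{3.3}
$$

If $Z_k^\top\Omega$ has full row rank, one may take for $F_0$ the first $k_\star$ columns of $(Z_c^\top\Omega)(Z_k^\top\Omega)^\dagger$. The standard structural estimate for the sampled range is $\|(I-\Pi)Z_\star\|\le\rho^p\|F_0\|$; see [8, 18].

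**Theorem 3.3.** *Assume (3.3). If $p\ge\rho/(1-\rho)$, then in every unitarily invariant norm*

$$
\|(I-U_kU_k^\top)Z_\star\|\le\rho^p\|F_0\|. \tag{3.4}
$$

*For every $p>0$,*

$$
\|(I-U_kU_k^\top)Z_\star\|_2\le\rho^p\max\{e,\|F_0\|_2\}. \tag{3.5}
$$

For a single vector, an estimate of this type can be read off from the Rayleigh quotient. Its trace version does not give (3.4) for the largest angle of a subspace. We show instead that the Ritz subspace inherits a Davis–Kahan bound from every candidate approximation inside the range (Lemma A.1).

The constant one is optimal already without oversampling. To see this, take $\Omega=Z_k$, replace the column $u_{k_\star}$ by $u_{k_\star}+\eta u_{k+1}$, and let $\eta\to0$. The condition on $p$ is optimal up to a constant factor.

**Proposition 3.4.** *Whenever $1\le p<\rho/(8(1-\rho))$, inequality (3.4) fails for an example with $n=3$, $\ell=2$, and $k=k_\star=1$.*

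### 3.3. Consequences for three algorithms

For DS-RP, the bound that [6, Theorem 4.1] gives for the sampled range holds unchanged for the computed embedding.

**Corollary 3.5.** *Let $\mu_{k_\star}>\mu_{k_\star+1}$, and assume the hypotheses of Lemma 2.1. With probability at least $1-2se^{-t^2/2}$, the output of DS-RP satisfies, for all $q\ge0$,*

$$
\|(I-U_kU_k^\top)Z_\star\|_2\le5\Bigl(\frac{\mu_{k_\star+1}}{\mu_{k_\star}}\Bigr)^{2q+1}\frac1{\sqrt\Phi}.
$$

Next, let $A$ be a rectangular matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, where $\sigma_k>0$, and with right singular vectors $[V_k,V_\perp]$. Put $\Omega_{\rm top}=V_k^\top\Omega$ and $\Omega_\perp=V_\perp^\top\Omega$. The truncated randomized SVD computes an orthonormal basis $Q$ of $\operatorname{range}((AA^\top)^qA\Omega)$ and keeps the $k$ leading singular triplets of $QQ^\top A$.

**Corollary 3.6.** *Let $\Omega_{\rm top}$ have full row rank. Let $\vartheta_1\le\dots\le\vartheta_k$ be the principal angles between the exact and computed $k$-dimensional left singular subspaces. Then*

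$$
\sin\vartheta_j\le\Bigl(\frac{\sigma_{k+1}}{\sigma_j}\Bigr)^{2q+1}\max\{e,\|\Omega_\perp\Omega_{\rm top}^\dagger\|_2\},\qquad j=1,\dots,k.
$$

The corresponding bound in [18, Theorem 4] is

$$
\frac{\sigma_{k+1}}{\sigma_j}\cdot\frac{(\sigma_{k+1}/\sigma_k)^{2q}}{1-\sigma_{k+1}/\sigma_k}\,\|\Omega_\perp\Omega_{\rm top}^\dagger\|_2 .
$$

Corollary 3.6 removes the denominator, gives each angle its own rate, and needs no gap at index $k$.

For block Krylov spaces, fewer than $2/\sqrt{1-\rho}$ additional multiplications pay for the extraction. Let $\mathcal T_p$ denote the Chebyshev polynomial of degree $p$.

**Theorem 3.7.** *Assume (3.3) and $\rho>0$. Let $d=\lceil2/\sqrt{1-\rho}\rceil$, and let $p\ge0$ be an integer. The $k$ leading Ritz vectors on $\operatorname{range}[\Omega,H\Omega,\dots,H^{p+d-1}\Omega]$ satisfy*

$$
\|(I-U_kU_k^\top)Z_\star\|\le\frac{\|F_0\|}{\mathcal T_p(2/\rho-1)}.
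$$

## 4. Analysis of extraction with a stratified test matrix

We now fix $p\ge1$ and use the randomness of the sketch. We assume $\gamma_\star=\mu_{k_\star}-\mu_{k_\star+1}>0$. The proofs are in Appendix B.

### 4.1. The loss at a fixed iteration

The unwanted part of the sample from stratum $j$ is generated by $N_j=(I-Z_\star Z_\star^\top)H^pP_j$, which we assume to be nonzero. Define

$$
\bar\theta_j=\frac{\operatorname{trace}(N_j^\top HN_j)}{\|N_j\|_F^2},\qquad
\omega=\max_j\bar\theta_j-\min_j\bar\theta_j,\qquad
\nu=\min_j\frac{\|N_j\|_F^2}{\|N_j\|_2^2}.
$$

We call $\bar\theta_j$ the *stratum Rayleigh quotient*. The number $\nu$ is the smallest stable rank among the $N_j$.

**Theorem 4.1.** *Let $\Omega$ be a stratified Gaussian sketch with $\ell$ columns. Let $t>0$, and suppose that $\xi=\sqrt{(3\ell+t)/\nu}\le1/16$. With probability at least $1-4e^{-t}$,*

$$
\min\{1,\sqrt{\Lambda_p}\}\le\frac{2\omega+64\mu_{k_\star+1}\xi}{\gamma_\star\,(1-\operatorname{dist}(Z_\star,Q)^2)}.
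$$

The standard Gaussian sketch has $s=1$ and hence $\omega=0$. For a fixed relative gap and a range error bounded away from one, its loss is therefore $O(\ell/\nu)$. This gives a mechanism for the small losses observed in [6], although our constants are too large to certify the reported figure.

### 4.2. An example with two strata

The term $\omega$ is not an artifact of the proof. It matters even under proportional allocation, for which $\Phi$ is the same as for the standard sketch.

**Proposition 4.2.** *Fix $a>c_1>c_2>0$ and $k=k_\star=1$. There is a sequence of positive semidefinite matrices with distinct eigenvalues $a,c_1,c_2,0$, together with powers $p$ and sketch dimensions $\ell$, for which $\ell/\nu\to0$ and the following limits hold in probability.*

1. *For the standard Gaussian sketch, $\Lambda_p\to0$.*
2. *For a stratified Gaussian sketch with two equal strata and $\ell_1=\ell_2$, we have $\bar\theta_j=c_j$ and*
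$$
\Lambda_p\to\frac{(c_1-c_2)^2}{4(a-c_1)(a-c_2)}.
$$

As $c_2\to0$, the second limit approaches $\rho g/4$. For small gaps, this is about a quarter of the bound $g$ that holds for any subspace. The proposition compares extraction losses rather than total errors, and Theorem 3.3 applies to both sketches.

## 5. Conclusion

The worst-case behavior of the Rayleigh–Ritz procedure cannot persist along subspace iteration. Each oversampling column contributes at most $\rho/(1-\rho)$ to the total loss of a run, and the retained vectors obey the a priori bound of the full range. In the guarantee for DS-RP, the spectrum therefore enters only through the contraction factor. Stratification can still affect individual iterations through the stratum Rayleigh quotients.

Two questions remain. We do not know whether the factor $k_\star$ can be removed from the spectral-norm version of (3.2). The exact threshold for (3.4), which we have located between $g/8$ and $g$ for small gaps, is also undetermined.

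## Appendix A. Proofs for Section 3

We repeatedly use the Galerkin identity $\hat u_i^\top H\Pi=\theta_i\hat u_i^\top$. For an eigenvector $z$ with eigenvalue $a$, it gives

$$
(a-\theta_i)\,\hat u_i^\top z=\hat u_i^\top H(I-\Pi)z. \tag{A.1}
$$

### A.1. The total loss

Monotone spectral quantities are a classical tool for the QR iteration and the Toda flow [4]. Our potential and its rank-one update are modeled on the barrier function of Batson, Spielman, and Srivastava [2].

*Proof of Theorem 3.1.* The case $r=0$ is trivial. The target and all spaces $\mathcal Q_p$ lie in $\operatorname{range}(H)$, so we may assume that $H$ is positive definite.

**Step 1: a half step backward.** Let $\Theta=\operatorname{diag}(\Theta_k,\Theta_c)$, and define

$$
V=H^{-1/2}U_c,\qquad G=V^\top V,\qquad Q_+=H^{1/2}[U_k,U_c]\Theta^{-1/2}.
$$

The columns of $Q_+$ are orthonormal, so $M=I-Q_+Q_+^\top$ is an orthogonal projector. Since $Q_+^\top V=\begin{bmatrix}0\\ \Theta_c^{-1/2}\end{bmatrix}$,

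$$
V^\top MV=G-\Theta_c^{-1}\succeq0. \tag{A.2}
$$

Let $\phi_1\ge\dots\ge\phi_r$ be the eigenvalues of $G^{-1}$. Because $V^\top HV=I$, they are the Ritz values of $H$ on $\operatorname{range}(V)\subseteq\mathcal Q_{p-1/2}$. Interlacing and (A.2) give

$$
\theta_{k+i}(p-\tfrac12)\le\phi_i\le\theta_{k+i}(p).
$$

For $\mu\ge a$, set

$$
D(\mu)=\sum_{i=1}^r\Bigl(\frac{\theta_{k+i}}{\mu-\theta_{k+i}}-\frac{\phi_i}{\mu-\phi_i}\Bigr)
=\sum_{i=1}^r\int_{\phi_i}^{\theta_{k+i}}\frac{\mu\,d\lambda}{(\mu-\lambda)^2}.
$$

The integrand is positive and decreases in $\mu$. Hence

$$
0\le D(\mu)\le D(a)\le\Psi_p-\Psi_{p-1/2}. \tag{A.3}
$$

**Step 2: one target vector.** Fix $j\le k_\star$, and write

$$
\mu=\mu_j,\qquad x=U_c^\top u_j,\qquad y=U_k^\top u_j,\qquad B=\mu\Theta_c^{-1}-I,\qquad B'=\mu G-I.
$$

Then $B'\succeq B\succ0$ and $D(\mu)=\operatorname{trace}(B^{-1}-B'^{-1})$. Using $H^{\pm1/2}u_j=\mu^{\pm1/2}u_j$, we find

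$$
V^\top Mu_j=-\mu^{-1/2}Bx,\qquad
\eta:=u_j^\top Mu_j=1-\mu y^\top\Theta_k^{-1}y-\mu x^\top\Theta_c^{-1}x.
$$

The Cauchy–Schwarz inequality for $M$, together with (A.2), yields $Bxx^\top B\preceq\eta(B'-B)$. If $\eta=0$, then $x=0$. Otherwise the Sherman–Morrison formula gives

$$
B'^{-1}\preceq\bigl(B+\eta^{-1}Bxx^\top B\bigr)^{-1}=B^{-1}-\frac{xx^\top}{\eta+x^\top Bx}.
$$

Put $m_j=\eta+x^\top Bx\ge0$. Taking traces and using (A.3), we obtain in both cases

$$
\|U_c^\top u_j\|_2^2\le m_jD(\mu_j)\le m_jD(a). \tag{A.4}
$$

**Step 3: summation over the target.** Since $1=\|x\|_2^2+\|y\|_2^2+\|(I-\Pi)u_j\|_2^2$,

$$
m_j=\|(I-\Pi)u_j\|_2^2-\sum_{i=1}^k\frac{\mu_j-\theta_i}{\theta_i}(\hat u_i^\top u_j)^2.
$$

For each $i$, we have $\sum_{j=1}^n(\mu_j-\theta_i)(\hat u_i^\top u_j)^2=0$. The partial sum over $j\le k_\star$ is nonnegative, because either all its terms are nonnegative or all omitted terms are nonpositive. Therefore

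$$
\sum_{j\le k_\star}m_j\le\|(I-\Pi)Z_\star\|_F^2.
$$

Summing (A.4) gives $\Lambda_p\le D(a)$, and (A.3) proves (3.1).

Finally, sum (3.1) over $p=1,\frac32,2,\dots$. All losses are nonnegative, the right-hand sides telescope, and $0\le\Psi_p\le\sum_{i=k+1}^\ell\mu_i/(a-\mu_i)$ by interlacing. This proves (3.2). ∎

*Proof of Proposition 3.2.* We take $k_\star=1$. For larger $k_\star$, append exact eigenvectors with eigenvalue $a$ to both $Z_\star$ and $\Omega$.

Let $0<\vartheta<b\le c<a$, with $c=b$ if $k=1$, and choose $\varphi\in(0,\pi/2)$ with $\vartheta=c\cos^2\varphi$. Let $H$ have orthonormal eigenvectors $z$, $e_1,\dots,e_r$, and $h_1,\dots,h_r$, with eigenvalues $a$, $c$, and $\varepsilon^2$, respectively. Set $w_i=\cos\varphi\,e_i+\sin\varphi\,h_i$ and

$$
\Omega=\Bigl[z+\sum_{i=1}^r\varepsilon^ie_i,\ H^{-1}w_1,\ \dots,\ H^{-r}w_r\Bigr].
$$

If $k=1+r$, give $H$ another $r$ eigenvectors with eigenvalue $b$ and append them to $\Omega$. For small $\varepsilon$, the spectrum has the required form in both cases.

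Fix $p\in\{1,\dots,r\}$, and let $\varepsilon\to0$. Let $e_i^\perp$ be the component of $e_i$ orthogonal to $H^{p-i}w_i$. An orthogonal basis of $\mathcal Q_p$ consists of the vectors $H^{p-i}w_i$, any appended eigenvectors, and $z+f$, where

$$
f=(c/a)^p\sum_{i=1}^r\varepsilon^ie_i^\perp .
$$

The norm of $e_i^\perp$ is $O(\varepsilon^{2(p-i)})$ for $i<p$, equals $\sin\varphi$ for $i=p$, and is at most one for $i>p$. Thus the term $i=p$ dominates. The direction of

$$
(I-\Pi)z=\frac{\|f\|_2^2z-f}{1+\|f\|_2^2}
$$

consequently tends to $w'=-\sin\varphi\,e_p+\cos\varphi\,h_p$.

The space $\mathcal Q_p$ tends to the span of $z,e_1,\dots,e_{p-1},w_p,h_{p+1},\dots,h_r$ and the appended vectors. In the limit, $\vartheta$ is a simple Ritz value with vector $w_p$, and at least $k$ Ritz values exceed it. Hence a discarded Ritz pair tends to $(\vartheta,\pm w_p)$. Since $(w_p^\top Hw')^2\to\vartheta(c-\vartheta)$, identity (A.1) gives

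$$
\liminf_{\varepsilon\to0}\Lambda_p\ge\frac{\vartheta(c-\vartheta)}{(a-\vartheta)^2},\qquad p=1,\dots,r.
$$

For $k=1$, the choice $\vartheta=ab/(2a-b)$ makes the right-hand side equal to $\rho g/4$. For $k=1+r$, it tends to $g$ as $c\uparrow a$ and $\vartheta\uparrow b$. Theorem 3.1 supplies the matching upper bound. ∎

### A.2. A priori bounds

The series in the next proof is the usual device behind sine theorems [3]. We apply it to the exact and the projected problem with the same residual and subtract the results.

**Lemma A.1.** *Let $Q$ be any matrix with at least $k$ orthonormal columns, and suppose that $\operatorname{range}(Z_\star+Z_cF)\subseteq\operatorname{range}(Q)$. Then*

$$
\|(I-U_kU_k^\top)Z_\star\|\le\frac{\|F-\Sigma_cF\Sigma_\star^{-1}\|}{1-\rho}.
$$

*Proof.* Put $Y=Z_\star+Z_cF$ and

$$
R=Y-HY\Sigma_\star^{-1}=Z_c(F-\Sigma_cF\Sigma_\star^{-1}).
$$

We have $Z_c^\top HY=\Sigma_cZ_c^\top Y$. Since $Y=\Pi Y$, we also have $U_c^\top HY=\Theta_cU_c^\top Y$. The spectra of $\Sigma_c$ and $\Theta_c$ lie in $[0,b]$, and $\|\Sigma_\star^{-1}\|_2=1/a$. The following series therefore converge and telescope:

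$$
Z_c^\top Y=\sum_{i\ge0}\Sigma_c^iZ_c^\top R\Sigma_\star^{-i},\qquad
U_c^\top Y=\sum_{i\ge0}\Theta_c^iU_c^\top R\Sigma_\star^{-i}.
$$

Now $Y=Z_\star+Z_cZ_c^\top Y=U_kU_k^\top Y+U_cU_c^\top Y$, so that

$$
U_kU_k^\top Y-Z_\star=\sum_{i\ge0}\bigl(Z_c\Sigma_c^iZ_c^\top-U_c\Theta_c^iU_c^\top\bigr)R\Sigma_\star^{-i}.
$$

Each bracket is a difference of two matrices between $0$ and $b^iI$, so its spectral norm is at most $b^i$. The sum thus has norm at most $\|R\|/(1-\rho)$. Multiplying by $I-U_kU_k^\top$ completes the proof. ∎

We also use a theorem of Ando, Horn, and Johnson [1]. If $K_{ij}=v_i^\top w_j$ for vectors of Euclidean norm at most one, then the entrywise product satisfies $\|K\circ F\|\le\|F\|$ in every unitarily invariant norm.

*Proof of Theorem 3.3.* The space $\mathcal Q_p$ contains the columns of

$$
H^p(Z_\star+Z_cF_0)\Sigma_\star^{-p}=Z_\star+Z_cF,\qquad F=\Sigma_c^pF_0\Sigma_\star^{-p}.
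$$

If $b=0$, then $F=0$ and Lemma A.1 gives both claims. Otherwise set $x_i=\mu_{k+i}/b$ and $y_j=a/\mu_j$ for $j\le k_\star$. These numbers lie in $[0,1]$. Lemma A.1 bounds the error by $\rho^p\|K\circ F_0\|$, where

$$
K_{ij}=(x_iy_j)^p\,\frac{1-\rho x_iy_j}{1-\rho}.
$$

Define

$$
f_\pm(x)=\frac{x^p}{\sqrt2}\cdot\frac{1\pm\sqrt\rho\,x}{1\pm\sqrt\rho}.
$$

Then $K_{ij}=f_-(x_i)f_+(y_j)+f_+(x_i)f_-(y_j)$. With $u=1-x$, direct expansion gives

$$
f_-(x)^2+f_+(x)^2=x^{2p}\bigl(1+2gu+g(2g+1)u^2\bigr).
$$

The bracket consists of the first three terms of the binomial series of $(1-u)^{-2g}$, whose coefficients are positive. For $0<x\le1$, the right-hand side is therefore at most $x^{2p-2g}$, and it vanishes at $x=0$. If $p\ge g$, it is at most one, and [1] gives (3.4).

If $p<g$, then $\rho^p>\rho^g=(1+1/g)^{-g}>1/e$. In this case (3.5) holds because its left-hand side is at most one. ∎

*Proof of Proposition 3.4.* Let $x=1-1/g$ and $H=\operatorname{diag}(a,b,bx)$. We identify $u_1^\perp$ with $\mathbb R^2$, on which $aI-H=(a-b)\operatorname{diag}(1,2)$. For $\delta,\eta>0$, take

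$$
f_0=(1,2\delta x^p)^\top,\qquad w=(-2\delta,1)^\top,\qquad\Omega=[u_1+\eta f_0,\ H^{-p}w].
$$

Then (3.3) holds with $F_0=\eta f_0$. The space $\mathcal Q_p$ is spanned by $w$ and $u_1+\eta f$, where $f=\rho^p(1,2\delta x^{2p})^\top$.

As $\eta\to0$, we have $\theta_1\to a$. The Galerkin condition against $w$ shows that $\hat u_1$ is proportional to $u_1+\eta(v+o(1))$, where $v\in f+\operatorname{span}(w)$ and $w^\top\operatorname{diag}(1,2)v=0$. Solving these conditions gives

$$
v=\frac{\rho^p\|f_0\|_2^2}{1+2\delta^2}(1,\delta)^\top.
$$

The squared ratio of the two sides of (3.4) thus tends to

$$
\frac{(1+\delta^2)(1+4\delta^2x^{2p})}{(1+2\delta^2)^2}=1+(4x^{2p}-3)\delta^2+O(\delta^4).
$$

Bernoulli's inequality gives $x^{2p}\ge1-2p/g>3/4$, so the ratio exceeds one for small $\delta$. ∎

### A.3. The three algorithms

*Proof of Corollary 3.5.* Retaining more Ritz vectors cannot increase the error, so we may take $k=k_\star$. On the event of Lemma 2.1, condition (3.3) holds with $F_0=Z_c^\top\Omega\Delta(Z_\star^\top\Omega\Delta)^\dagger$, and $\|F_0\|_2\le5/\sqrt\Phi$. Since $\ell_j\le n_j$ and $\sum_jP_jP_j^\top=I$, we have $\Phi\le1$. Hence $5/\sqrt\Phi>e$, and (3.5) gives the result. ∎

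*Proof of Corollary 3.6.* The claim is trivial if $\sigma_j=\sigma_{k+1}$. Otherwise let $H=AA^\top$, and write the polar decomposition as $A=H^{1/2}W$. The sampled range is $\operatorname{range}(H^{q+1/2}W\Omega)$, and the computed left singular vectors are its Ritz vectors.

Apply (3.5) to the test matrix $W\Omega$ with $k_\star=j$, $p=q+\frac12$, and $\rho=\sigma_{k+1}^2/\sigma_j^2$. Since $Z_k^\top W\Omega=\Omega_{\rm top}$, we may take for $F_0$ the first $j$ columns of $Z_c^\top W\Omega\,\Omega_{\rm top}^\dagger$. Their spectral norm is at most $\|\Omega_\perp\Omega_{\rm top}^\dagger\|_2$. Finally, the Courant–Fischer theorem gives $\sin\vartheta_j\le\|(I-U_kU_k^\top)Z_\star\|_2$. ∎

*Proof of Theorem 3.7.* We multiply the Chebyshev filter by the Fejér polynomial

$$
\psi(\lambda)=\frac{1-\mathcal T_d(2\lambda/b-1)}{2(1-\lambda/b)},
$$

which has degree $d-1$. We have $\psi(b\cos^2\beta)=\sin^2(d\beta)/\sin^2\beta$. On $[0,b]$, it follows that $0\le\psi\le d^2$ and $(b-\lambda)\psi(\lambda)\le b$. To the right of $b$, the function $\psi(b\cosh^2\beta)=\sinh^2(d\beta)/\sinh^2\beta$ is increasing.

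Let

$$
F_1=\mathcal T_p(2\Sigma_c/b-I)\,F_0\,\mathcal T_p(2\Sigma_\star/b-I)^{-1},\qquad F=\psi(\Sigma_c)F_1\psi(\Sigma_\star)^{-1}.
$$

The Krylov space contains the columns of $Z_\star+Z_cF$, and $\|F_1\|\le\|F_0\|/\mathcal T_p(2/\rho-1)$.

Write $a=b\cosh^2\alpha$ with $\alpha>0$, so that $1-\rho=\tanh^2\alpha$ and $d\ge2\coth\alpha$. For $\mu=b\cosh^2\beta$,

$$
\frac{1-b/\mu}{\psi(\mu)}=\Bigl(\frac{\tanh\beta\,\sinh\beta}{\sinh d\beta}\Bigr)^2.
$$

The expression in parentheses has logarithmic derivative $2\coth\beta-\tanh\beta-d\coth d\beta$, which is negative for $\beta\ge\alpha$. The maximum over $\mu\ge a$ is therefore attained at $a$. Estimating the two terms of

$$
F-\Sigma_cF\Sigma_\star^{-1}=(bI-\Sigma_c)F\Sigma_\star^{-1}+F(I-b\Sigma_\star^{-1})
$$

separately, we obtain

$$
\frac{\|F-\Sigma_cF\Sigma_\star^{-1}\|}{1-\rho}\le\frac{1+d^2\sinh^2\alpha}{\sinh^2d\alpha}\,\|F_1\|.
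$$

Put $y=\sinh\alpha$, so that $dy\ge2$. All Taylor coefficients of $\mathcal T_d$ at $1$ are nonnegative, and $d\ge2$. Hence

$$
\sinh^2d\alpha=\tfrac12\bigl(\mathcal T_d(1+2y^2)-1\bigr)\ge d^2y^2+\tfrac13d^2(d^2-1)y^4\ge d^2y^2+1.
$$

Lemma A.1 now gives the assertion. ∎

## Appendix B. Proofs for Section 4

### B.1. The loss at a fixed iteration

**Lemma B.1.** *Let $\mathcal N=(I-Z_\star Z_\star^\top)\operatorname{range}(Q)$. Suppose that $m\le\mu_{k_\star+1}$ and $h\ge0$ satisfy $|v^\top(H-mI)v|\le h\|v\|_2^2$ for all $v\in\mathcal N$. Then*

$$
\bigl(\gamma_\star(1-\operatorname{dist}(Z_\star,Q)^2)-h\bigr)\,\|U_c^\top Z_\star\|\le h\,\|(I-\Pi)Z_\star\|.
$$

*Proof.* Put $X=U_c^\top Z_\star$ and $E=(I-\Pi)Z_\star$. The space $\operatorname{range}(Z_\star)\oplus\mathcal N$ contains the columns of $Q$ and $E$. The compression of $H-mI$ to this space is $Z_\star(\Sigma_\star-mI)Z_\star^\top+N$, where $N$ acts on $\mathcal N$ and $\|N\|_2\le h$. It has no eigenvalue below $-h$ and at most $k_\star$ eigenvalues above $h$. Interlacing gives $\|\Theta_c-mI\|_2\le h$.

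Inserting $Z_\star=\Pi Z_\star+E$ into $U_c^\top(H-mI)Z_\star$ yields

$$
X(\Sigma_\star-mI)=(\Theta_c-mI)X+X(\Sigma_\star-mI)Z_\star^\top E+U_c^\top NE.
$$

Since $I-Z_\star^\top E=Z_\star^\top\Pi Z_\star$, this becomes

$$
X(\Sigma_\star-mI)\,Z_\star^\top\Pi Z_\star=(\Theta_c-mI)X+U_c^\top NE.
$$

The square matrix multiplying $X$ on the left-hand side has smallest singular value at least $\gamma_\star(1-\operatorname{dist}(Z_\star,Q)^2)$. Taking norms proves the lemma. ∎

We use two standard probabilistic facts. First, for independent standard Gaussian variables $\zeta_i$, weights $\alpha_i\ge0$, and $u>0$, Laurent and Massart [11, Lemma 1] show that

$$
\mathbb P\Bigl\{\Bigl|\sum_i\alpha_i(\zeta_i^2-1)\Bigr|>2\|\alpha\|_2\sqrt u+2\|\alpha\|_\infty u\Bigr\}\le2e^{-u}.
$$

Second, the unit sphere of $\mathbb R^\ell$ contains a set of at most $9^\ell$ points such that $\|M\|_2\le2\max_y|y^\top My|$, with the maximum over this set, for every symmetric $M$ [20, Lemmas 5.2 and 5.4].

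*Proof of Theorem 4.1.* Put $c=\mu_{k_\star+1}$. Let $V$ consist of the blocks $\sqrt{\ell_j}\,N_j\Omega_j/\|N_j\|_F$. Then $\operatorname{range}(V)=\mathcal N$, and

$$
\mathbb E\,V^\top V=I,\qquad \mathbb E\,V^\top HV=\bar\Theta:=\operatorname{diag}(\bar\theta_1I_{\ell_1},\dots,\bar\theta_sI_{\ell_s}).
$$

For a unit vector $y$ with blocks $y_j$, the vector $Vy$ is centered Gaussian with covariance

$$
\sum_j\|y_j\|_2^2\,\frac{N_jN_j^\top}{\|N_j\|_F^2}.
$$

This covariance has trace one and spectral norm at most $1/\nu$. If $0\preceq M\preceq I$, then $y^\top V^\top MVy$ is therefore distributed as $\sum_i\alpha_i\zeta_i^2$, with $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le1/\nu$. Taking $u=3\ell+t$, its deviation from the mean is at most $2\xi+2\xi^2\le4\xi$, except with probability $2e^{-3\ell-t}$.

Apply this to $M=I$ and $M=(I-Z_\star Z_\star^\top)H/c$, and take a union bound over the $9^\ell$ points. With probability at least $1-4e^{-t}$,

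$$
\|V^\top V-I\|_2\le8\xi\le\tfrac12,\qquad\|V^\top HV-\bar\Theta\|_2\le8c\xi.
$$

Let $m\in[0,c]$ be the midpoint of the extreme values of $\bar\theta_j$. For unit $y$, we obtain

$$
|y^\top V^\top(H-mI)Vy|\le\omega/2+16c\xi,\qquad\|Vy\|_2^2\ge\tfrac12.
$$

Thus Lemma B.1 applies with $h=\omega+32c\xi$. Put $\Gamma=\gamma_\star(1-\operatorname{dist}(Z_\star,Q)^2)$. If $2h\le\Gamma$, the lemma gives $\sqrt{\Lambda_p}\le2h/\Gamma$. Otherwise the right-hand side of the theorem exceeds one. ∎

### B.2. The example with two strata

*Proof of Proposition 4.2.* Let both strata have size $N\to\infty$, and take $\ell_1=\ell_2=L=\lceil\sqrt N\rceil$ and $p=2N+1$. Let $z_j$ be a unit vector supported on stratum $j$. For an angle $\varphi\in(0,\pi/2)$ chosen below, define

$$
z=\sqrt{\tau_1}\,z_1+\sqrt{\tau_2}\,z_2,\qquad\tau_1+\tau_2=1,\qquad\frac{\tau_2}{\tau_1}=\Bigl(\frac{c_2}{c_1}\Bigr)^{2p}\cot^2\varphi,
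$$

$$
H=a\,zz^\top+\sum_{j=1}^2c_j\,(P_jP_j^\top-z_jz_j^\top).
$$

Both sketches have $\nu\ge N-1$, and the stratified sketch has $\bar\theta_j=c_j$. All limits below are in probability. We use that the squared cotangent of the angle between a fixed vector and a uniformly random $L$-dimensional subspace of $\mathbb R^N$ is a ratio of independent $\chi^2_L$ and $\chi^2_{N-L}$ variables.

For the standard sketch, the initial tangent is $(1+o(1))\sqrt{N/L}$. Iteration multiplies it by at most $(c_1/a)^p$, so $\operatorname{dist}(z,Q)\to0$. Theorem 4.1 with $t=L$ gives $\Lambda_p\to0$.

For the stratified sketch, $\operatorname{range}(P_j\Omega_j)$ is almost surely the orthogonal sum of an $(L-1)$-dimensional subspace orthogonal to $z_j$ and the line through $\kappa_jz_j+e_j$. Here $e_j\perp z_j$ is a unit vector supported on stratum $j$, and $\kappa_j>0$ satisfies $\kappa_j^2N/L\to1$. The $(L-1)$-dimensional subspaces consist of exact eigenvectors, which are orthogonal to $z$ and do not contribute to the loss. The rest of $\mathcal Q_p$ is the plane spanned by $t_1z+e_1$ and $t_2z+e_2$, where

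$$
t_j=(a/c_j)^p\sqrt{\tau_j}\,\kappa_j,\qquad t_1\to\infty,\qquad t_2/t_1\to\cot\varphi.
$$

In the coordinates $(z,e_1,e_2)$, the operator is $\operatorname{diag}(a,c_1,c_2)$ and the plane has normal $(1,-t_1,-t_2)$. Up to sign, the direction of $(I-\Pi)z$ therefore tends to $(0,\sin\varphi,\cos\varphi)$. The leading Ritz vector tends to $z$. The other Ritz vector in the plane tends to $(0,\cos\varphi,-\sin\varphi)$, with Ritz value $\vartheta=c_1\cos^2\varphi+c_2\sin^2\varphi$. By (A.1),

$$
\Lambda_p\to\frac{(c_1-\vartheta)(\vartheta-c_2)}{(a-\vartheta)^2}.
$$

Choosing $\varphi$ so that $a-\vartheta$ is the harmonic mean of $a-c_1$ and $a-c_2$ gives the stated limit. ∎
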